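# What Random-Feature MPNNs Approximate Across Graph Sizes, and How Many Colors They Need

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which graph invariants a single message-passing neural network (MPNN) with random node features and mean pooling can approximate in expectation on graphs of all sizes. For mean and order-normalized sum aggregation, on any graph class, they are exactly the invariants that can be estimated from constantly many random-walk queries. On bounded-degree graphs this also covers sum, max and min aggregation, and our main theorem shows that one fixed palette of random colors has the full power of continuous features. The size of this palette is an absolute constant, independent of the target, the accuracy and the degree bound. Without a degree bound, every additional color strictly enlarges the class of approximable invariants, and $\Theta(m)$ colors are necessary and sufficient to match $m$ queries.

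## 1 Introduction

MPNNs cannot separate graphs that the Weisfeiler–Leman test (1-WL) confuses [12, 18]. Random node features remove this limit at any fixed graph size, because they act as unique identifiers [1, 5, 9]. A trained model, however, has fixed weights and must run on graphs of any size, where identifiers of bounded precision repeat.

Nerem, Black, Vasileiou, Morris and Wang [13] introduced a framework for this situation. A network represents its expected output, and it must approximate its target uniformly over all graph sizes. They proved that some invariants cannot be approximated. They also proved that continuous features can be rounded to finitely many colors, with a palette that depends on the network and the accuracy. This leaves two basic questions. Which invariants can be approximated? And does the palette really have to grow?

**This work.** The first answer is a class of sublinear algorithms. The second depends on vertex degrees. On bounded-degree graphs, a constant number of random bits per vertex suffices for every task and every accuracy, even when neighborhoods are far larger than the palette. On general graphs, no finite palette suffices.

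**Contributions.**

1. *Characterization.* Size-uniform approximation by averaging MPNNs is equivalent to estimation with constantly many random-walk queries (Theorem 1).
2. *A universal palette.* On bounded-degree graphs, an absolute constant number of colors simulates every random-feature MPNN (Theorem 2).
3. *A strict hierarchy.* With unbounded degrees, $q+1$ colors approximate strictly more invariants than $q$ colors (Theorem 5).

**Related work.** The universality theorems in [1, 5, 9] use features that identify vertices, so their palettes grow with the graph. Sato et al. [15] simulate constant-time algorithms on bounded-degree graphs, with a palette that grows with the degree, the radius and the accuracy. Kanatsoulis and Ribeiro [10] count particular substructures through moments of random features. The color hierarchy in [13, Theorem 7] fixes the number of trials, so it does not separate the classes of functions represented in expectation.

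Theorem 1 builds on neighbor sampling [16] and color coding [2]. The proof of Theorem 2 uses flipped graphs [3, 11] and an individualization procedure modeled on those of Goldberg [8] and Zemlyachenko et al. [19]. It also borrows from permutation group theory the idea of counting inequivalent colorings along a block system [17].

## 2 Formal Framework

### 2.1 Networks and size-uniform approximation

Graphs are finite, simple and nonempty. We write $\mathcal G_\Delta$ for those of maximum degree at most $\Delta$. Following [13], an MPNN $F$ starts from i.i.d. features $h^{(0)}(v)$ with a compactly supported law and applies finitely many layers

$$h^{(\ell+1)}(v)=\operatorname{ReLU}\Big(W^{(\ell)}_{\rm self}h^{(\ell)}(v)+W^{(\ell)}_{\rm agg}\,\mathsf{AGG}_\ell\{\!\{h^{(\ell)}(u):u\in N(v)\}\!\}+b^{(\ell)}\Big).$$

Each $\mathsf{AGG}_\ell$ is the mean, the order-normalized sum (the sum divided by $|V(G)|$), the maximum or the minimum. On $\mathcal G_\Delta$ the plain sum is also allowed. Empty aggregates are zero. The output is a ReLU MLP applied to the mean of the final states, and $\overline F(G)$ is its expectation. States are bounded independently of the graph.

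The network is *averaging* if it uses only means and order-normalized sums. It is a *$q$-color MPNN* if its feature law has at most $q$ support points. Our constructions use uniform one-hot colors. Layers with $W_{\rm agg}=0$ apply an MLP at each vertex. They can therefore interpolate any function on a finite set and approximate any continuous function on a compact set.

An invariant $T$ is *size-uniformly approximable* on a class $\mathcal G$ by a family of networks if, for every $\varepsilon>0$, some member satisfies $\sup_{G\in\mathcal G}|\overline F(G)-T(G)|\le\varepsilon$.

### 2.2 Random-walk queries

A *query algorithm* is a randomized algorithm with bounded real output that makes a bounded number of the following queries.

- A *vertex query* returns a uniform vertex.
- A *neighbor query* at a previously seen vertex returns a uniform neighbor, or reports that there is none.
- A *density query* at a previously seen vertex $v$ returns a bit with mean $\deg(v)/|V(G)|$.

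Vertices are named in order of first appearance, so the algorithm learns only which returned vertices coincide. An *$m$-query statistic* is the expected output of an algorithm making at most $m$ queries. An invariant $T$ is *estimable* on $\mathcal G$ if, for every $\varepsilon>0$, some query algorithm is within $\varepsilon$ of $T(G)$ with probability at least $2/3$ on every $G\in\mathcal G$.

### 2.3 WL patterns

For a coloring $\chi$, set $\pi_0(v)=\chi(v)$ and $\pi_{t+1}(v)=(\pi_t(v),\{\!\{\pi_t(u):u\in N(v)\}\!\})$. The *pattern* of $v$ is $\pi(v)=(\pi_t(v))_{t\ge0}$, and $\Pi(G,\chi)$ is the multiset of all patterns. We use two standard facts.

**(P1)** On $\mathcal G_\Delta$ with a finite palette, $\pi_t(v)$ takes finitely many values. Hence a sum-aggregation MPNN can compute its one-hot encoding.

**(P2)** In a connected graph, $\pi(v)$ determines the relative frequency of every pattern. Indeed, it determines which patterns occur and the number $d_{CD}$ of neighbors that a vertex of pattern class $C$ has in class $D$. The frequencies follow from $|C|d_{CD}=|D|d_{DC}$.

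## 3 Expressivity Across Graph Sizes

### 3.1 An exact characterization

**Theorem 1 (Networks and queries).** *On any graph class, an invariant is size-uniformly approximable by averaging MPNNs if and only if it is estimable. Moreover, every $m$-query statistic is size-uniformly approximable on all graphs by averaging $m$-color MPNNs.*

Sampling neighbors simulates a network. Conversely, message passing computes the probability that a branching random walk sees prescribed colors, and coincidences of colors give unbiased estimates of coincidences of vertices. The proof is in Appendix A.

### 3.2 One palette for all bounded-degree graphs

Call $g(G,v)$ *local* if, for some $r$, it depends only on the isomorphism type of the rooted ball of radius $r$ around $v$.

**Theorem 2 (Universal palette).** *There is an absolute constant $q_*$ such that the following hold for every $\Delta$ and every $\varepsilon>0$.*

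*(i) For every local function $g$, some $q_*$-color MPNN with sum aggregation has linear vertex outputs $Y_v$ with $|\mathbb EY_v-g(G,v)|\le\varepsilon$ for all $G\in\mathcal G_\Delta$ and $v\in V(G)$.*

*(ii) For every MPNN $F$, with any feature law and any aggregations, some $q_*$-color MPNN $F'$ with sum aggregation satisfies*
$$\sup_{G\in\mathcal G_\Delta}|\overline F(G)-\overline{F'}(G)|\le\varepsilon .$$

**Corollary 3.** *For an invariant $T$ on a class of bounded degree, the following are equivalent: $T$ is size-uniformly approximable by MPNNs; $T$ is size-uniformly approximable by $q_*$-color MPNNs; $T$ is estimable.*

Rounding the features of $F$ cannot prove Theorem 2. With a fixed palette, a single trial may be unable to reveal a neighborhood, so errors have to cancel in expectation. We first arrange exact cancellation at a known graph size.

**Proposition 4 (Unbiased estimation at a known size).** *There is an absolute constant $q_0$ with the following property. For every $m$ and every invariant $g$ of rooted $m$-vertex graphs, there is a function $f$ such that a uniform $q_0$-coloring $\chi$ satisfies*
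$$\mathbb E\, f\big(\Pi(G,\chi),\pi(v)\big)=g(G,v)$$
*for every rooted $m$-vertex graph $(G,v)$.*

Ten more bits per vertex remove the dependence on size. Eight of them let each vertex select, by message passing, a connected set that contains its ball and is usually of bounded size. The vertex cannot count this set, but two further bits give a nearly unbiased estimate of the indicator of each possible size. Thus $q_*=2^{10}q_0$. This reduction is in Appendix B, and Proposition 4 is proved in Appendix C.

### 3.3 A strict color hierarchy for unbounded degrees

**Theorem 5 (Every color adds power).** *For every $q\ge1$ there are graphs $G_t,H_t$, $t\ge1$, of treewidth at most $q+3$ with the following properties.*

*(i) Every $q$-color MPNN $F$ with mean, order-normalized sum, max or min aggregations satisfies $\overline F(G_t)-\overline F(H_t)\to0$.*

*(ii) Some averaging $(q+1)$-color MPNN, and some $(5q+11)$-query statistic, separate $G_t$ from $H_t$ by a positive constant for all large $t$.*

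The expected output of the network in (ii) is therefore not size-uniformly approximable with $q$ colors. So the degree bound in Theorem 2 cannot be dropped, and the palette size in Theorem 1 is optimal up to a constant factor. The proof is in Appendix D.

## 4 Algorithmic Applications

Czumaj and Sohler [4] showed that, for a fixed connected graph $H$, constantly many vertex and neighbor queries distinguish $H$-free planar graphs from planar graphs that need $\varepsilon n$ edge deletions to become $H$-free. By Theorem 1, a single MPNN separates these two cases at all sizes, with no degree bound.

Nguyen and Onak [14] estimate the maximum matching size on $\mathcal G_\Delta$ to within $\varepsilon n$ by reading constantly many adjacency lists. Repeated neighbor queries recover such lists. By Corollary 3, $q_*$ colors approximate the matching size per vertex to every accuracy.

Theorem 1 also gives limitations. On $K_{n,n}$ and on two disjoint copies of $K_n$, every query algorithm has the same limiting transcript law. Hence averaging MPNNs cannot approximate triangle density size-uniformly, whatever their random features.

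## 5 Conclusions

Across graph sizes, random features give averaging MPNNs exactly the ability to detect collisions of random walks. A fixed palette provides this ability on bounded-degree graphs and fails to provide it in general.

Our constant $q_*$ is large, and we do not know whether two colors suffice. The estimators in Theorem 2 need a number of trials that is independent of graph size but may be enormous. Max pooling is not covered, and characterizing max aggregation with unbounded degrees remains open.

## Appendix A. Networks and Query Algorithms

*Proof of Theorem 1.* **From networks to queries.** Fix an averaging network $F$, an integer $k$ and the features. We estimate $h^{(\ell+1)}(v)$ recursively. Make $k$ neighbor queries at $v$, estimate $h^{(\ell)}$ at $v$ and at the returned vertices, and apply the update with the empirical mean. For an order-normalized sum, multiply this mean by the average of $k$ density bits.

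States and estimates are bounded, updates are Lipschitz, and an empirical mean of $k$ bounded samples has expected error $O(k^{-1/2})$. By induction, each estimate has expected error $O(k^{-1/2})$, uniformly over graphs, vertices and features. Estimate the pooled vector from $k$ vertex queries and apply the readout. The algorithm can draw each feature when its vertex first appears. So $\overline F$ is a uniform limit of query statistics. Averaging independent runs shows that every approximable invariant is estimable.

**From queries to networks.** Taking medians of independent runs shows that an estimable invariant is a uniform limit of query statistics. It remains to prove the second assertion.

An $m$-query statistic is a finite linear combination of functions $p_\tau(G)$. Here $\tau$ is a transcript, and $p_\tau(G)$ is the probability that its queries receive its answers. Fix $\tau$. Form a forest whose nodes are the queries that returned a vertex. Vertex queries are roots, and the parent of a neighbor query is the query at which its argument first appeared. Let $\mathcal K$ partition the nodes by equal answers.

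For a map $\phi$ from the nodes to $V(G)$, let $\ker\phi$ be its partition into fibers. With $n=|V(G)|$,

$$p_\tau(G)=\sum_{\ker\phi=\mathcal K}\operatorname{wt}(\phi),\qquad \operatorname{wt}(\phi)=n^{-\#\text{roots}}\prod_{z\text{ child of }x}Q(\phi x,\phi z)\prod_x g_x(\phi x).$$

Here $Q$ is the mean-aggregation matrix. The function $g_x$ is a product of factors $\deg/n$, $1-\deg/n$ and $\mathbf 1\{\deg=0\}$, which account for the remaining queries. Each factor is obtained by aggregating a constant channel.

Let $\chi$ be a uniform $m$-coloring. The partition $\ker(\chi\circ\phi)$ coarsens $\ker\phi$, and its law depends only on $\ker\phi$. The two are equal with positive probability, since there are at most $m$ nodes. These laws form an invertible triangular matrix. So some function $a$ satisfies $\mathbb E\,a(\ker(\chi\circ\phi))=\mathbf 1\{\ker\phi=\mathcal K\}$, and

$$p_\tau(G)=\mathbb E\sum_y a(\ker y)\sum_\phi\operatorname{wt}(\phi)\,\mathbf 1\{\chi\circ\phi=y\},$$

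where $y$ ranges over colorings of the nodes. The inner sum is the product, over the roots $x$, of the vertex averages of

$$u_x(v)=g_x(v)\,\mathbf 1\{\chi(v)=y_x\}\prod_{z\text{ child of }x}(Qu_z)(v).$$

All these values lie in $[0,1]$, and averaging is nonexpansive. Approximating the products by MLPs gives an averaging MPNN with arbitrarily small error on all graphs. ∎

*Proof of Corollary 3.* On $\mathcal G_\Delta$, $k$ neighbor queries find all neighbors except with probability at most $\Delta e^{-k/\Delta}$. Aggregating over the distinct returned vertices extends the first half of the proof to sum, max and min. The other implications follow from Theorems 1 and 2(ii). ∎

## Appendix B. From a Known Size to All Sizes

We use the Littlewood–Offord inequality [6]: a linear form with $s$ nonzero coefficients in independent uniform bits takes any given value with probability at most $s^{-1/2}$.

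### B.1 Resolving vertices

Let $x,x'$ be at distance $d\ge1$. A vertex *resolves* this pair if its distances to $x$ and $x'$ differ and the smaller is at most $d$. Fix reals $\theta_0,\theta_1,\dots$ that are linearly independent over $\mathbb Q$. If $A$ is the adjacency matrix and $L\ge d$, then every resolving vertex lies in the support of

$$\sum_{i\le L}\theta_iA^i(e_x-e_{x'}).\tag{1}$$

Indeed, at that vertex the coefficient of $\theta_i$ is a nonzero integer when $i$ is the smaller distance.

**Lemma 6.** *Put $h=\lceil d/2\rceil-1$, so that $2h<d\le2h+2$. Let $X$ be a nonempty set of vertices at distance $d$ from $x$, and suppose each pair $x,x'$ with $x'\in X$ has at most $s$ resolving vertices. Then $d\le s$, the ball of radius $h$ around $x$ has at most $s$ vertices, and every ball of radius $h$ contains at most $s$ members of $X$.*

*Proof.* The pair $x,x'$ is resolved by all but at most one vertex of a shortest path between them. It is resolved by every vertex within distance $h$ of $x$. It is also resolved by every member of $X$ within distance $2h$ of $x'$. ∎

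### B.2 Selecting a bounded set

Let $\alpha$ give each vertex eight uniform bits, and fix $r$ and $L$. For a depth-$L$ pattern $\tau$ of $\alpha$, let $U_\tau$ be the set of vertices within distance $r$ of a vertex with that pattern. Let $S(v)$ be the component of $v$ in $G[U_\tau]$, where $\tau=\pi_L(v)$. It contains the ball of radius $r$ around $v$.

**Lemma 7.** *For every $\eta>0$ there is $M=M(\Delta,r,\eta)$ such that, for all sufficiently large $L$, every $G\in\mathcal G_\Delta$ and $v\in V(G)$ satisfy $\Pr(|S(v)|>M)\le\eta$.*

*Proof.* Let $u$ be at distance $d\le L$ from $v$, with $s$ resolving vertices. The depth-$L$ pattern of $u$ determines $(A^i\xi)(u)$ for $i\le L$ and each of the eight bit vectors $\xi$. So $\pi_L(u)=\pi_L(v)$ forces all eight to be orthogonal to the vector (1) for this pair. This has probability at most $s^{-4}$.

Every such $u$ is within distance $h$ of the ball of radius $h+2$ around $v$. By Lemma 6, for given $d$ and $s$ there are at most $s^2(\Delta+1)^2$ choices of $u$, and there are none if $s<d$. Summing over $s$, the pattern of $v$ recurs at distance $d$ with probability at most $2(\Delta+1)^2/d$.

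Let $L\ge d_0+2r$. If the pattern does not recur at any distance in $[d_0,d_0+2r]$, then $S(v)$ has no vertex at distance $d_0+r$ from $v$. Since $S(v)$ is connected, it then has at most $(\Delta+1)^{d_0+r}$ vertices. The failure probability is at most $2(2r+1)(\Delta+1)^2/d_0$. Take $d_0$ large. ∎

### B.3 Estimating a size from a frequency

**Lemma 8.** *Let $X_n$ be the fraction of successes in $n$ independent trials with success probability $3/4$. For every $m\ge1$ and $\eta>0$ there is a continuous $h_m:[0,1]\to\mathbb R$ with $|\mathbb E h_m(X_n)-\mathbf 1\{n=m\}|\le\eta$ for all $n\ge1$.*

*Proof.* For continuous $h$ with $h(3/4)=0$, the sequences $(\mathbb Eh(X_n))_n$ form a subspace of $c_0$. We show that it is dense. Otherwise, by Hahn–Banach, some nonzero $\mu\in\ell^1$ annihilates it. The signed measure $\sum_n\mu_n\operatorname{Law}(X_n)$ then has no atom at $1/p$ for any integer $p\ge1$. That is,

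$$\sum_{j\ge1}\mu_{pj}\,a_{p,j}=0,\qquad a_{p,j}=\binom{pj}{j}3^j4^{-pj}.\tag{2}$$

We have $a_{p,1}=3p4^{-p}$ and $a_{p,j}\le(e\,a_{p,1})^j$. So there is $p_0$ such that $\sum_{j\ge2}a_{p,j}\le a_{p,1}/2$ for all $p\ge p_0$. For these $p$, equation (2) gives $|\mu_p|\le\frac12\sup_{n\ge p_0}|\mu_n|$, and hence $\mu_p=0$. Downward induction in (2) now gives $\mu=0$, a contradiction. ∎

### B.4 Proof of Theorem 2

Split a uniform color from a palette of size $2^{10}q_0$ into three independent parts: the eight bits $\alpha$, a bit $\beta$ with mean $3/4$, and a uniform $q_0$-color $\chi$.

**Part (i).** Let $g$ have radius $r$. It takes finitely many values on $\mathcal G_\Delta$, so we may assume $|g|\le1$. Choose $M$ by Lemma 7 with $\eta=\varepsilon/3$.

For $m\le M$, Proposition 4 and (P2) give a function $f_m$ of the $\chi$-pattern of the root such that $\mathbb Ef_m=g$ on connected rooted $m$-vertex graphs. Set $f_m=0$ on all other patterns, so that it is bounded. For a connected colored graph $S$ with root $v$, let $X(S)$ be the fraction of vertices with $\beta=1$, and put

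$$Z(S,v)=\sum_{m\le M}f_m\big(\pi^{S,\chi}(v)\big)\,h_m(X(S)).$$

The two factors in each term are independent. Using Lemma 8 with small enough error, we obtain

$$\big|\mathbb EZ(S,v)-g(S,v)\mathbf 1\{|S|\le M\}\big|\le\varepsilon/3$$

for every connected $S$. Let $B\ge1$ bound $|Z|$. Choose $M'$ by Lemma 7 with $\eta=\varepsilon/(6B)$, and then choose $L$ large enough for both $M$ and $M'$. Neither $Z$ nor $B$ depends on $L$.

By (P2), $Z(S,v)$ is a function of the pattern of $v$ in $S$. On the finitely many connected colored graphs with at most $M'$ vertices, it is therefore a function of the depth-$D$ pattern, for some $D$. Extend this function by zero, and let $Y_v$ be its value on the depth-$D$ pattern of $v$ in $G[S(v)]$.

The set $S(v)$ depends only on $\alpha$, and $g(G[S(v)],v)=g(G,v)$. Hence

$$|\mathbb EY_v-g(G,v)|\le\varepsilon/3+\Pr(|S(v)|>M)+2B\Pr(|S(v)|>M')\le\varepsilon .$$

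For fixed $\tau$, membership of $u$ in $U_\tau$ is determined by $\pi_{L+r}(u)$. By induction on $j$, the depth-$j$ pattern of $u$ in $G[U_\tau]$ is determined by $\pi_{j+L+r}(u)$. So $Y_v$ is a function of $\pi_{D+L+r}(v)$, and (P1) gives the network.

**Part (ii).** Let $\psi$ be the readout of $F$ and $n=|V(G)|$. On $\mathcal G_\Delta$, replacing order-normalized sums by zero changes each state by $O(1/n)$. After this change, the expected final state is a vector-valued local function $g$. States of distant vertices are independent, so the pooled vector has variance $O(1/n)$. Thus

$$\overline F(G)=\psi\Big(\frac1n\sum_vg(G,v)\Big)+O(n^{-1/2}).$$

Apply (i) to each coordinate of $g$ with small enough error, and let $F_1=\psi(\frac1n\sum_vY_v)$. The same variance bound gives $N$ such that $|\overline{F_1}-\overline F|\le\varepsilon/3$ whenever $n>N$.

It remains to correct the small graphs. For $m\le N$, apply Proposition 4 to $T=\overline F-\overline{F_1}$ and average over the root. This gives a function $f_m$ of $\Pi(G,\chi)$ with mean $T(G)$ on $m$-vertex graphs. On these graphs, $\Pi$ is determined by the frequency vector $\nu$ of $\chi$-patterns of some fixed depth. Extend $f_m$ to a continuous function of $\nu$, and set

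$$F_2=\sum_{m\le N}f_m(\nu)\,h_m(X(G)).$$

By independence and Lemma 8, we can make $\overline{F_2}$ lie within $\varepsilon/3$ of $T\cdot\mathbf 1\{n\le N\}$. By (P1), $F_1+F_2$ is a continuous function of a bounded pooled vector. Approximate this function within $\varepsilon/3$ by an MLP. ∎

## Appendix C. Unbiased Estimation at a Known Size

We rank the graphs of a given size and find, for each graph, a coloring whose observation can otherwise occur only on graphs of smaller rank. The coloring has two parts. The first decomposes the graph into smaller pieces, and the second controls which pieces 1-WL confuses.

### C.1 Equitable partitions and flips

A vertex partition is *equitable* if any two vertices in one cell have equally many neighbors in each cell. Its *quotient* records these numbers and the cell sizes. We write $R'\le R$ if $R'$ refines $R$, and call a partition *discrete* if all cells are singletons.

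The *stable partition* of a coloring is its partition by patterns. It is the coarsest equitable partition on whose cells the coloring is constant. Patterns can be computed from the colored quotient of any such partition. If $\Pi(G,\chi)=\Pi(H,\chi')$, the two stable partitions have the same quotient, with cells matched by pattern.

For $K\subseteq V(G)$, obtain $R|_K$ by intersecting the cells with $K$ and making all other vertices singletons. It is equitable exactly when it induces an equitable partition of $G[K]$ and every outside vertex is adjacent to all or none of each cell in $K$.

A *flip* of an equitable partition $R$ is a graph obtained from $G$ by complementing adjacency between some pairs of cells and within some cells. The *majority flip* complements exactly where more than half of the vertex pairs are adjacent. In it, the degree of $x$ into a cell $D$ is the smaller of its numbers of neighbors and non-neighbors in $D\setminus\{x\}$.

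**Lemma 9.** *Let $\Gamma$ be a flip of an equitable partition $R$.*

*(a) A refinement $R'$ of $R$ is equitable for $G$ if and only if it is equitable for $\Gamma$. In that case $R'|_K$ is equitable for every union $K$ of components of $\Gamma$.*

*(b) Components of $\Gamma$ that meet a common cell meet the same cells, in proportional numbers.*

*(c) If a cell meets at least three components of $\Gamma$, these are also components of the majority flip.*

*Proof.* For (a), complementing replaces a degree $d$ from $x$ into $D$ by $|D\setminus\{x\}|-d$, and restriction to components preserves equitability for $\Gamma$.

For (b), count edges in a component $K$ to get $|C\cap K|d_{CD}=|D\cap K|d_{DC}$, with degrees taken in $\Gamma$.

For (c), let a vertex $x$ in one of the components have $d>0$ neighbors in a cell $D$. Each of the components contains at least $d$ vertices of $D$, and at least $d+1$ if $x\in D$. So $d<|D\setminus\{x\}|/2$. Hence both flips have the same edges at $x$. ∎

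### C.2 Avoiding linear equations with few bits

We use the local lemma [7]. Suppose each of finitely many events, determined by independent variables, has probability at most $p$ and shares variables with at most $d\ge1$ others. If $4pd\le1$, then all the events can be avoided.

**Lemma 10.** *For every $a\in\mathbb N$ there is $b$ with the following property. Let $\mathcal W\subset\mathbb R^V$ be a finite set of vectors with supports of size at least two. Suppose that, for every $s\ge2$, each point lies in the support of at most $s^a$ vectors of support size at most $s$. Then there are $\xi_1,\dots,\xi_b\in\{0,1\}^V$ such that no $w\in\mathcal W$ is orthogonal to all of them.*

*Proof.* Let $s_0$ be large in terms of $a$. Greedily color $V$ with $s_0^{a+1}$ colors so that no support of size below $s_0$ repeats a color. The indicators of the color classes handle these vectors.

Divide the other support sizes into intervals $[k,k^2)$ with $k=s_0^{2^i}$. Group the intervals by $i$ modulo a constant and treat each group separately. We may thus assume that the intervals are $[k_j,k_j^2)$, $j\ge1$, with $k_{j+1}\ge k_j^{20a+22}$. Let $\mathcal W_j$ be the vectors in the $j$th interval.

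Let $\Theta_j$ relate two points if they are equal or lie in a common support from $\mathcal W_j$. Let $\Lambda_0$ be equality, and define $\Lambda_j=\Lambda_{j-1}\circ\Theta_j\circ\Lambda_{j-1}$. These relations are reflexive and symmetric. Since $|\Theta_j(x)|\le k_j^{2a+2}$, induction gives $|\Lambda_{j-1}(x)|\le k_j^{1/10}$.

**Choosing coordinates.** For decreasing $j$, we choose disjoint sets $S_j$ such that:

1. no two distinct points of $S_{\ge j}=\bigcup_{i\ge j}S_i$ are $\Lambda_{j-1}$-related;
2. each support from $\mathcal W_j$ contains at least $\sqrt{k_j}$ points of $S_j$.

Write $k=k_j$. Call a point *free* if it is not $\Lambda_{j-1}$-related to $S_{>j}$. Let $D$ be a support from $\mathcal W_j$. By condition 1 for $j+1$, at most one point of $S_{>j}$ is $\Lambda_{j-1}$-related to $D$. So all but at most $k^{1/10}$ points of $D$ are free. Greedily, $D$ has at least $k^{4/5}/2$ free points with disjoint $\Lambda_{j-1}$-neighborhoods.

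Sample every point independently with probability $k^{-1/10}$. Put a free point $x$ in $S_j$ if it is the only sampled point of $\Lambda_{j-1}(x)$. This has probability at least $k^{-1/10}/e$, and it ensures condition 1. By Chernoff's bound, condition 2 fails for $D$ with probability at most $e^{-\sqrt k}$. This event shares variables with at most $k^{2a+3}$ others, so the local lemma applies.

**Choosing values.** We use $10a+15$ vectors that vanish outside $\bigcup_jS_j$. Their values on $S_j$ are chosen for increasing $j$.

The support of $w\in\mathcal W_j$ contains at most one point $z$ of $S_{>j}$. Call $\xi_i$ *safe* for $w$ if $\sum_{x\in S_{\le j}}w(x)\xi_i(x)$ differs from $0$ and, when $z$ exists, from $-w(z)$. A safe vector is not orthogonal to $w$, whatever is chosen later.

With uniform bits on $S_j$, each $\xi_i$ is unsafe with probability at most $2k^{-1/4}\le k^{-1/5}$, by Littlewood–Offord. All are unsafe with probability at most $k^{-2a-3}$. This event shares variables with at most $k^{2a+2}$ others, so the local lemma applies again. ∎

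### C.3 The first coloring

For $u\ne v$ put $\delta(u,v)=|(N(u)\triangle N(v))\cup\{u,v\}|$, and put $\delta(u,u)=0$. The *width* of a partition is the largest value of $\delta$ within a cell.

Fix $k\ge2$ and let $\kappa=3k$. A *step* is a pair of vertices sharing a cell in some equitable partition of width at most $\kappa$. Let $J_k$ be the partition into components of the graph of steps.

A partition is equitable exactly when the vectors constant on its cells form an $A$-invariant space. For $J_k$ this space is an intersection of invariant spaces, so $J_k$ is equitable. Let $\Gamma_k$ be its majority flip. Then $\Gamma_k$ is a flip of every equitable partition of width at most $3k$.

Call $u$ *crowded* if more than $12\kappa^2$ vertices $v$ satisfy $\delta(u,v)\le\kappa$.

**Lemma 11.** *Let a cell $C$ of $J_k$ contain a crowded vertex. In $\Gamma_k$, every vertex of $C$ has degree at most $3\kappa$, and every vertex has at most $3\kappa^2$ neighbors in $C$.*

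*Proof.* Let $u\in C$ be crowded, $Y=\{v:\delta(u,v)\le\kappa\}$ and $\varphi(y)=|N(y)\cap Y|/|Y|$. Then $\sum_y|\varphi(y)-A(u,y)|\le\kappa$. So at most $3\kappa$ vertices satisfy $|\varphi(y)-A(u,y)|\ge1/3$. Hence some open subinterval of $[1/3,2/3]$ of length $1/(12\kappa)$ contains no value of $\varphi$.

Let $Z$ be the set where $\varphi$ lies above this interval. A step changes $\varphi$ by at most $\kappa/|Y|<1/(12\kappa)$, so $Z$ is a union of cells of $J_k$. Since $|N(u)\triangle Z|\le3\kappa$, the degree of $u$ in $\Gamma_k$ is at most $3\kappa$. Degrees are constant on $C$.

Now suppose $y$ has more than $3\kappa^2$ neighbors in $C$ in the graph $\Gamma_k$. Let $D$ be its cell. Choose $\min(|D|,3\kappa+1)$ vertices of $D$, including $y$, that are connected by steps. A step changes a $\Gamma_k$-neighborhood in at most $\kappa$ places. So the chosen vertices have a common neighbor in $C$. This neighbor has degree above $3\kappa$ or is adjacent to all of $D$. Both are impossible. ∎

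**Lemma 12.** *There is an absolute constant $b$ such that every graph has a $2^b$-coloring whose stable partition $P$ satisfies the following. If $R\le P$ is equitable of width $k\ge2$, and $u,v$ share a cell of $R$ with $\delta(u,v)=k$, then $u$ and $v$ lie in different components of $\Gamma_k$.*

*Proof.* Call an equitable partition of width $k\ge2$ *confined* if its non-singleton cells lie in one component of $\Gamma_k$. If the conclusion fails, restricting $R$ to the component of $u$ gives a confined partition. So it suffices to find a coloring that is not constant on the cells of any confined partition.

Identify $\Gamma_k$ with its adjacency matrix. Put $M_k=\sum_{i<|V|}\theta_i\Gamma_k^i$ and $w_{uv}=M_k(e_u-e_v)$. For confined $R$ of width $k$, let $w_R$ be a vector $w_{uv}$ of largest support with $u,v$ in one cell. Its support size $\sigma(R)$ is at least $k$. The matrix $M_k$ is symmetric and preserves the vectors constant on cells of $R$, so $w_R$ is orthogonal to all of them. It remains to verify the hypothesis of Lemma 10 for the vectors $w_R$.

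**Counting partners.** Fix $k\le s$. Call distinct vertices *partners* if they share a cell of a confined $R$ with width $k$ and $\sigma(R)\le s$. We claim that each vertex $x$ has $O(s^7)$ partners. Distances and neighbors now refer to $\Gamma_k$.

Partners are at finite distance and have at most $s$ resolving vertices. By Lemma 6 their distance $d$ is at most $s$. Fix a distance $d$ that occurs, and let $B$ be the ball of radius $h=\lceil d/2\rceil-1$ around $x$. Then $|B|\le s$. By Lemma 6 again, it suffices to cover the partners at distance $d$ with $O(s^5)$ balls of radius $h$.

Suppose some $z\in B$ is not crowded. If $x'$ is a partner through $R$, equitability gives a vertex $z'$ in the $R$-cell of $z$ within distance $h$ of $x'$. Since $\delta(z,z')\le k$, there are at most $12\kappa^2$ possible centers $z'$.

Otherwise every vertex of $B$ is crowded. By Lemma 11, the ball $B^+$ of radius $h+1$ around $x$ has at most $s(3\kappa+1)$ vertices. On a shortest path from $x$ to $x'$, take the vertex $z'$ at distance $h$ from $x'$. It has a neighbor in $B^+$, because $d-h-1\le h+1$. Its $J_k$-cell meets $B$, because $x$ and $x'$ share a cell. Lemma 11 leaves at most $|B^+|\cdot s\cdot3\kappa^2=O(s^5)$ possible centers $z'$. This proves the claim.

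**Counting vectors.** Suppose $x$ lies in the support of $w_R=w_{uv}$, where $\sigma(R)\le s$. This vector sums to zero on the cell of $x$. So some partner $x'$ in that cell satisfies

$$(e_x-e_{x'})^{\mathsf T}M_k(e_u-e_v)\ne0.$$

By symmetry, $u$ or $v$ lies in the support of $w_{xx'}$, which has size at most $s$. Choose in turn $k$, $x'$, this vertex and its partner. This gives $O(s^{16})$ possibilities for $w_R$. So Lemma 10 applies with an absolute constant $a$. ∎

From now on fix $G$ and this partition $P$. A *$P$-isomorphism* is an isomorphism between induced subgraphs that keeps every vertex in its $P$-cell.

Call a set $K$ *closed* if $P|_K$ is equitable. Suppose $K$ is closed and $P|_K$ has width $k\ge2$. Take a cell attaining the width, and let $K_1,\dots,K_m$ be the components of $\Gamma_k$ that meet it. Then $m\ge2$ by Lemma 12. By Lemma 9(b), they all meet the same cells of $P|_K$, say $c$ of them. These cells are not singletons, so each $K_i$ lies in $K$. We obtain a decomposition

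$$K=K_0\sqcup K_1\sqcup\dots\sqcup K_m,\tag{3}$$

where $K_0$ is the union of the other cells in $K$ and may be empty. By Lemma 9(a), every set in (3) is closed.

### C.4 Ranking graphs

A *run* on a graph proceeds in levels. At level $0$ there is one *domain*, the whole vertex set. It is colored by the patterns $c_0$ of the uncolored graph. Each level-$t$ domain $U$ is processed as follows.

1. Form the majority flip of $(G[U],c_t)$. Its components are the level-$t$ *parts*.
2. In each part $B$, choose a *root* $r$ of maximum degree in this flip, and set $\ell(r)=t$.
3. If $B\setminus\{r\}$ is nonempty, it becomes a level-$(t+1)$ domain. Its coloring $c_{t+1}$ consists of the patterns in $G[B\setminus\{r\}]$ of the coloring $v\mapsto(c_t(v),A(v,r))$.

By Lemma 9(a) and induction, every vertex outside a domain or part is adjacent to all or none of each $c_t$-class inside it. In particular:

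**(E)** An automorphism of $G[B]$ preserving $c_t$, where $B$ is a level-$t$ part, extends by the identity to an automorphism of $G$.

The *profile* of a run is $(|\ell^{-1}(0)|,|\ell^{-1}(1)|,\dots)$. The *rank* of a graph is its lexicographically least profile, and a run attaining it is *optimal*.

**Lemma 13.** *Let $\ell$ come from an optimal run on $G$, and let it be constant on the cells of an equitable partition $R$. Let $H$ have an equitable partition with the same quotient. Then either $H$ has smaller rank than $G$, or any vertex of $G$ can be mapped to any vertex in the corresponding cell of $H$ by an isomorphism $G\to H$.*

*Proof.* Identify corresponding cells and transfer $\ell$ to $H$. Assume that $H$ does not have smaller rank. We prove by induction that the levels below $t$ form the beginning of a run on $H$, and that:

$(*)$ The cells induce an equitable partition on every level-$t$ domain of either graph. Domains meeting a common cell have the same quotient, and $c_t(v)$ depends only on the cell of $v$.

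This holds for $t=0$. Given $(*)$, domains meeting a common cell are flipped in the same way, and degrees between cells in the flips depend only on the cells. By the count in Lemma 9(b), parts of either graph that meet a common cell meet the same cells, proportionally.

Each part of $G$ contains exactly one vertex of level $t$. So each part of $H$ contains at least one. If some part contained two, $H$ would have fewer level-$t$ parts, and any completion of its run would have a smaller profile. Thus each part of $H$ contains exactly one. This vertex has maximum flip degree, since degrees depend only on cells.

Parts meeting a common cell now have equal cell sizes, and hence the same quotient. The root is a singleton cell of its part. Deleting it gives $(*)$ for $t+1$.

Finally, we show by downward induction on $t$ that two level-$t$ domains meeting a common cell have a cell-preserving isomorphism, which may be prescribed at one vertex. Counting roots shows that they have equally many parts of each kind. Match these parts consistently with the prescribed pair. Map roots to roots, and map the remaining vertices by induction. Adjacency to a root and adjacency between parts depend only on cells, so this is an isomorphism. The case $t=0$ proves the lemma. ∎

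Call two level-$t$ parts *alike* if some $P$-isomorphism between them preserves $c_t$ and the flip.

**Lemma 14.** *There is an optimal run in which any two alike parts have such an isomorphism that also preserves $\ell$.*

*Proof.* The possible continuations inside a part depend only on its class of alike parts. Profiles add over parts, and lexicographic order respects addition. So we obtain an optimal run by fixing an optimal root in one representative of each class and transporting it to the other members.

Two alike parts now have an isomorphism of the required kind that maps root to root. It maps their next-level parts to alike parts. By induction on size and (E), we can correct it on each of these so that it preserves $\ell$. The corrections preserve $c_{t+1}$, hence $c_t$ and the level-$t$ flip. ∎

Fix such a run. It treats almost all copies of a repeated piece in the same way.

**Lemma 15.** *In (3), suppose that $p\ge c+3$ of the sets $K_1,\dots,K_m$ are pairwise $P$-isomorphic. Then some $p-c$ of them are related by $P$-isomorphisms that preserve $\ell$.*

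*Proof.* Call these sets *copies*. Identify them with one model, and write $a_i$ for the vertex in position $a$ of copy $i$. The copies are components of a flip of $P|_K$, so every permutation of the copies is an automorphism of $G$.

A copy is *untouched* at level $t$ if it contains no root of a smaller level. Permutations of the untouched copies fix all earlier roots. They therefore preserve $c_t$ and the level-$t$ flips, and they permute the parts.

**Claim 1.** *If at least three copies are untouched, then either each is a union of level-$t$ parts, or all lie in one part.*

Suppose a part $B$ contains $a_i$, with copy $i$ untouched, and a vertex $y$ outside that copy. Choose an untouched copy $j\ne i$ that does not contain $y$. Swapping $i$ and $j$ fixes $y$, so $a_j\in B$. For any other untouched copy $l$, swapping $j$ and $l$ fixes $a_i$, so $a_l\in B$. These vertices have the same color $c_t$.

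A $\Gamma_k$-neighbor of $a_i$ is adjacent in $G$ to exactly one of $a_i,a_j$, so it lies in $B$. Repeating the argument along the connected graph $\Gamma_k[K_i]$ proves the claim.

**Claim 2.** *If at least three copies are untouched and all lie in one part $B$, and the root $r$ of $B$ lies in one of them, then no earlier root in $K$ has the same $P$-cell as $r$.*

Suppose $r'$ is such a root, so that $\delta(r,r')\le k$. It lies outside the domain $U$ of $B$, so it is adjacent to all or none of each $c_t$-class of $U$. Hence $r$ has flip degree at most $k$. By the choice of $r$, the same bound holds on $B$. It therefore holds on the union $U'$ of the $c_t$-classes of $U$ that meet $B$.

By Lemma 9(a,b), these classes, with singletons outside $U'$, form an equitable partition of $G$. Its width is at most $2k+2\le3k$, so $\Gamma_k$ is one of its flips. The class of $r$ meets three copies. By Lemma 9(c), the copy of $r$ is a component of the majority flip, and hence a part. This contradicts the assumption and proves the claim.

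Follow the run while all untouched copies lie in one part. At most one copy becomes touched per level. By Claim 2, the roots responsible lie in distinct $P$-cells. So at most $c$ copies become touched, and at least three remain. The run ends, so by Claim 1 there is a level at which at least $p-c$ untouched copies are unions of parts. Swapping two of them maps parts to alike parts. Lemma 14 and (E) correct this map so that it preserves $\ell$. ∎

### C.5 The second coloring

Define *tame* equitable partitions recursively. The partition of a single vertex is tame. A partition of a larger graph is tame if it has a singleton cell and induces a tame partition on each component of its majority flip. A singleton cell is isolated in that flip, so the recursion terminates.

**Lemma 16.** *Two graphs with tame partitions and the same quotient have a cell-preserving isomorphism.*

*Proof.* Their majority flips complement the same pairs of cells. Components meeting corresponding cells have proportional cell sizes. Each has a singleton cell, so the sizes are equal. The two graphs thus have equally many components of each kind, with the same quotients. Apply induction to the components. Adjacency between components depends only on cells. ∎

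For a nonempty closed set $K$, call $\chi:K\to[4]$ *good* if the stable partition of $G[K]$, colored by $(P,\chi)$, is tame and $\ell$ is constant on its cells. Two colorings have the same *type* if a $P$-isomorphism carries one to the other. Let $c(K)$ be the number of $P$-cells meeting $K$.

**Lemma 17.** *Every nonempty closed set $K$ has good colorings of at least $4^{c(K)}$ types.*

*Proof.* If $P|_K$ is discrete, all colorings are good and have distinct types. Otherwise we use (3) and induction on $|K|$.

**Construction.** Sort $K_1,\dots,K_m$ into $P$-isomorphism classes, and divide each class into groups. A class with at most $c+2$ members is divided into groups of size one. A class with $p\ge c+3$ members is divided into the $p-c$ members from Lemma 15 and $c$ groups of size one. Thus a class has $g\le c+2\le4^c-1$ groups. At least one has size one, and none has size two.

Choose a good coloring for one member of each group, with different types for different groups. Transport it to the rest of the group by $P$-isomorphisms that preserve $\ell$. If $K_0$ is nonempty, choose any good coloring of it.

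**Counting.** Put $N=4^c$. Within one class there are at least $N(N-1)\cdots(N-g+1)$ choices of types. They give at least $\binom Ng\ge N$ different sets of types. There are at least $4^{c(K)-c}$ choices on $K_0$.

A $P$-isomorphism of $K$ to itself preserves $\Gamma_k[K]$. So it maps $K_0$ to itself and permutes the other $K_i$ within their classes. We therefore obtain at least $4^{c(K)}$ types on $K$.

**Goodness.** Let $R$ be the resulting stable partition on $K$, and let $R_i$ be the one on $K_i$. By Lemma 9(a), $R$ induces an equitable partition on $K_i$, which must refine $R_i$. By the same lemma, the cells of all the $R_i$ together are equitable on $K$, so they refine $R$. Hence $R$ induces exactly $R_i$.

The set $K_0$ shares no cell with another $K_i$. If $K_i$ and $K_j$ share a cell of $R$, their cell sizes are proportional. Both have singleton cells, so their quotients agree. By Lemma 16 their colorings have the same type, so they are in the same group.

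Conversely, swapping two members of a group is a color-preserving automorphism. So the cells of $R$ are the unions of corresponding cells within groups, and $\ell$ is constant on them.

A group of size one supplies a singleton cell. The majority flip of $R$ has no edges between different groups, or between a group and $K_0$. On $K_0$ and on groups of size one, it is the majority flip of the tame partition $R_i$. On a larger group, its components are the members of the group, by Lemma 9(c). In every case the components are tame, so $R$ is tame. ∎

### C.6 Proof of Proposition 4

Put $q_0=2^{b+2}$. For each $m$-vertex graph $G$, combine the coloring of Lemma 12 with a good coloring of the closed set $V(G)$. This gives a $q_0$-coloring $\chi_G$ on whose stable cells the level function of an optimal run is constant. For a rooted graph $(G,v)$, let $z_{G,v}=(\Pi(G,\chi_G),\pi(v))$.

Consider the square matrix, indexed by isomorphism classes of rooted graphs, that records the probability that $(H,u)$ produces the observation $z_{G,v}$. Its diagonal entries are positive. By Lemma 13, an off-diagonal entry vanishes unless $H$ has smaller rank than $G$.

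Sorted by rank, the matrix is triangular and hence invertible. So every invariant $g$ is the expectation of a linear combination of the indicators of the observations $z_{G,v}$. ∎

## Appendix D. The Color Hierarchy

*Proof of Theorem 5.* Put $N=q+2$ and take $N$ vertices called *hubs*. A *connector* for a permutation $\sigma$ of $[N]$ is a new path $p_0p_1\dots p_N$, with $p_i$ joined to hub $\sigma(i)$ for $i\ge1$.

Let $G_t$ have $2t$ connectors for each even permutation, and let $H_t$ have $t$ connectors for each permutation. Both graphs have $n=N+tN!(N+1)$ vertices, and each hub has degree $tN!$. Deleting the hubs leaves paths, so the treewidth is at most $N+1$.

**Part (i).** Condition on the same hub coloring $\gamma$ in both graphs. The *label* of a connector vertex consists of its position, the word $\gamma\circ\sigma$ and the colors on its path. As $t\to\infty$, the label frequencies among the neighbors of a hub $h$ converge to the law of

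$$(\sigma^{-1}(h),\ \gamma\circ\sigma,\ y).$$

Here $\sigma$ is uniform among the permutations used, and $y$ is an independent coloring of the path. With probability tending to one, the labels that occur are exactly the support of this law.

Two of the $q+1$ hubs other than $h$ have the same color. Composing $\sigma$ with their transposition changes its parity and preserves the label. So the limiting law is the same for $G_t$ and $H_t$. For $H_t$, symmetry shows that it depends on $h$ only through $\gamma(h)$. The label frequencies over all connector vertices likewise have a common limit.

The label of a connector vertex determines the labels of its path neighbors and the color of its hub neighbor. By induction over the layers, all states converge in probability, uniformly over vertices. The limit depends only on the label of a connector vertex or the color of a hub, and it is the same for both graph sequences. So the outputs have a common limit. They are bounded, which gives (i).

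**Part (ii), the network.** Hubs satisfy $\deg/n\ge1/(N+2)$, and other vertices satisfy $\deg/n\le3/n$. For large $t$, a fixed threshold on an order-normalized sum identifies the hubs. Connector vertices have degree at most three, so scaling and clipping a mean computes an OR over their neighbors. Each can therefore learn its position, counted from the vertex $p_0$ that has no hub neighbor, and its word $\gamma\circ\sigma$.

Fix orderings $w,w'$ of the $q+1$ colors that differ by a transposition. Each hub computes the fraction $\varphi_w$ of its neighbors that have position $N$ and a word beginning with $w$. It then sends $\min(\varphi_w,\varphi_{w'})$ through one more mean layer, while the other vertices send zero. We pool the result.

On $G_t$ the output is always zero, because two such connectors would have permutations of opposite parity. On $H_t$, suppose the hubs other than $h$ have distinct colors, an event of positive probability independent of $t$. Then $\varphi_w=\varphi_{w'}=1/N!$ at $h$, and the output is at least $1/(3(N+2)N!)$. The output is never negative, so the expectations stay apart.

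**Part (ii), the statistic.** Consider the graph formed by $N$ hubs and two connectors whose permutations differ by a transposition. It has $4N$ edges. Try to trace an injective copy of it, using one vertex query for the first $p_0$ and one neighbor query per edge. Make every neighbor query at a connector vertex, except for one that enters the second connector from a hub. Finally make a density query at each hub position. Accept if the copy is traced and all density bits equal one. This uses $5N+1=5q+11$ queries.

On $H_t$, each required answer has conditional probability bounded below independently of $t$. On $G_t$, acceptance with a non-hub in a hub position has probability $O(1/n)$. If all hub positions hold hubs, each traced path is a whole connector, and its orientation is correct because $p_0$ has no hub neighbor. The two connectors would then have opposite parity, which is impossible. So the acceptance probability tends to zero on $G_t$ and stays bounded away from zero on $H_t$. ∎
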